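\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{\Large\bf Neural Network Field Theory at Infinite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferko and Mutchler showed that a single-layer neural network of finite width
cannot realize a Euclidean quantum field theory in $d\geq2$ dimensions. We ask
whether infinitely many neurons remove this obstruction, and find that they do
not. If the draws of a random field are absolutely convergent sums or integrals
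of neurons, with arbitrary activations and parameter statistics, then Euclidean
invariance and reflection positivity up to four points force the field to be
constant. Cluster decomposition, on the other hand, can be restored at infinite
width. A quantum field theory may still arise as a limit in distribution of
finite networks, but we prove that such a limit is Gaussian whenever the neurons
are independent or the parameter density is even in each output weight. Both
obstructions follow from a fourth-moment bound for reflection-positive fields
which requires no mass gap.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural network field theory (NN-FT) \cite{HMS,Halverson} describes a Euclidean
quantum field as the output of a network with random parameters. Its basic
architecture has one hidden layer,
\begin{align}\label{network}
  \phi(x)=\sum_{i=1}^{N} w_i\,\sigma_i(a_i\cdot x+b_i)\,,\qquad x\in\R^d\,,
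\end{align}
and one would like to choose the law of the parameters so that $\phi$ obeys the
Osterwalder--Schrader (OS) axioms \cite{OS,GJ}.

Two results suggest that this is a matter of having enough parameters. Every
quantum field theory (QFT) given by a probability measure has a representation
with countably many parameters, in an architecture supplied by measure theory
\cite{FHM}. With $N<\infty$ and $d\geq2$, on the other hand, Ferko and Mutchler
\cite{FM} proved that (\ref{network}) cannot reproduce a non-trivial OS theory.
The Fourier transform of each draw lies on $N$ lines, whereas cluster
decomposition makes a typical quantum field fill momentum space. The discrepancy
appears in a $(2N+2)$-point function.

It is then natural to set $N=\infty$ in (\ref{network}). \emph{Is a quantum field
a convergent sum of infinitely many neurons?} This is different from the usual
infinite-width limit, in which the weights are rescaled with $N$ and only the
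probability distribution converges. The argument of \cite{FM} does not decide the
question. Countably many lines can be dense, and the order $2N+2$ of the
offending correlator goes to infinity.

The output of a network should not depend on how its neurons are labeled, so we
ask that the series converge absolutely after smearing with each Schwartz
function. The sum may be a proper distribution, and we also allow integrals over
a continuum of neurons, as in \cite{Barron}. Our results, for $d\geq2$, are as
follows.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Convergent networks}. If the correlators of such a network are
Euclidean invariant and reflection positive up to four points, then almost every
draw is a constant function (Theorem \ref{thm:networks}). The order four is
optimal, and reflection positivity (RP) is the axiom responsible. Indeed, there
are countable networks with Euclidean invariance, cluster decomposition and any
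prescribed K\"all\'en--Lehmann two-point function (Proposition
\ref{prop:poisson}).

\item \textbf{Limits of ensembles}. Suppose that finite networks converge in
distribution to an OS theory. In mean-field scaling the limit is constant. In any
scaling, the limit is Gaussian if the neurons are independent, or if the parameter
density is even in each output weight separately (Theorem \ref{thm:limits}). In
the last case the input weights, the biases and the magnitudes $|w_i|$ may be
correlated arbitrarily.
\end{enumerate}

The closest earlier results on RP assume finite width or finite pointwise
variance. Harvey \cite{Harvey} showed that a mean-square continuous field in
$d\geq2$ with an invariant, reflection-positive two-point function is trivial; see
also \cite{FM}. Infinite pointwise variance evades this, and a single neuron can
then have an exact propagator \cite{FM}. In $d=1$, violations of RP at finite
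width are established in \cite{Harvey,Hashimoto}. Result (i) needs no assumption
on pointwise variance. Already at finite $N$ it lowers the order $2N+2$ to four,
and it answers negatively, for single-layer networks, the question in \cite{FM} of
whether RP can be kept by sacrificing clustering.

Result (ii) concerns the origin of interactions. These are produced by violating a
hypothesis of the central limit theorem, for example independence
\cite{Demirtas}. Heavy tails also give non-Gaussian limits \cite{Neal}. For
lattice $\phi^4$ theory, Jejjala and Robinson \cite{JR} proved that invertible
linear representations need dependent weights. Our statement applies to every
non-Gaussian OS theory on $\R^d$: neither heavy tails nor sign-blind correlations
can produce one.

Section \ref{sec:rp} contains the main estimate, which makes no reference to
networks. It says that RP prevents the fluctuations of a field from concentrating
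in a few momentum directions. Section \ref{sec:networks} applies it to networks
and their limits, and shows by examples that the main hypotheses are needed. We
conclude in Section \ref{sec:conclusion}.

\section{Reflection Positivity at Four Points}\label{sec:rp}

Let $d\geq2$ and write $x=(t,z,x')$, where $x'\in\R^{d-2}$. Test functions in the
Schwartz space $\cS=\cS(\R^d)$ are real, and
$\widehat f(p)=\int d^dx\,e^{-ip\cdot x}f(x)$. We write $\tau_y$ for translation
by a vector $y$, $T_s$ for translation by $s$ along the $t$ axis, and $\Theta$ for
the reflection $t\mapsto-t$. For a random variable, $\|X\|_q=(\E|X|^q)^{1/q}$.
Constants $C$ may change from line to line.

For a finite sum $F=\sum_j f_j\otimes g_j$, put
$\phi(F)=\sum_j\phi(f_j)\phi(g_j)$. Euclidean motions act on both factors. Let
$\mathcal P_+$ be the space of such sums with all $f_j,g_j$ compactly supported in
$\{t>0\}$. We call a real random tempered distribution $\phi$ \emph{admissible} if
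\begin{enumerate}[label=(A\arabic*)]
\item $\|\phi(f)\|_4<\infty$ for every $f\in\cS$;
\item the correlators $\E[\phi(f_1)\cdots\phi(f_m)]$ with $m\leq4$ are invariant
under translations, rotations and reflections;
\item $\E[\phi(\Theta F)\phi(F)]\geq0$ for every $F\in\mathcal P_+$.
\end{enumerate}
As in \cite{FM}, correlators are defined for all test functions, including
overlapping ones. Every OS theory in that sense is admissible, and so is every
ensemble which reproduces its correlators up to four points.

The seminorm $f\mapsto\|\phi(f)\|_4$ is lower semicontinuous by Fatou's lemma, and
hence continuous because $\cS$ is a Fr\'echet space. This justifies the
differentiations below. Minkowski's inequality and (A2) give
\begin{align}\label{convolution}
  \|\phi(\kappa*g)\|_4\leq\|\kappa\|_{L^1}\|\phi(g)\|_4\,,\qquad\kappa,g\in\cS\,.
\end{align}
By the Bochner--Schwartz theorem, there is a rotation-invariant tempered measure
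$\nu\geq0$ with
\begin{align}\label{spectral}
  \E\,\phi(f)^2=\int|\widehat f(p)|^2\,\nu(dp)\,.
\end{align}
Throughout this section $\phi$ is admissible.

\subsection{Rotations and Collinear Correlators}

The form $(F,F')=\E[\phi(\Theta F)\phi(F')]$ is symmetric and non-negative on
$\mathcal P_+$. Its seminorm $|F|=(F,F)^{1/2}$ obeys $|F|\leq\|\phi(F)\|_2$. Let
\begin{align}
  L=t\,\partial_z-z\,\partial_t
\end{align}
be the generator of the rotations $R_\alpha$ of the $(t,z)$ plane, acting on
tensors by the Leibniz rule. That these rotations are symmetric for the OS form is
the classical route to Lorentz boosts \cite{KL,FOS}. We need only an elementary
consequence, together with the usual contraction property of time translations.

\begin{lemma}\label{lem:os}
Let $F\in\mathcal P_+$. Then $|T_sF|\leq|F|$ for $s\geq0$. If the test functions in
$F$ are supported in $\{t>|z|\}$, then
\begin{align}\label{boost}
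  |L^jF|^2\leq(2j)!\,\|\phi(F)\|_2^2\qquad\text{for all }j\geq0\,.
\end{align}
\end{lemma}

\begin{proof}
We have $|T_sF|^2=(F,T_{2s}F)\leq|F|\,|T_{2s}F|$. Iterating $m$ times gives
$|T_sF|\leq|F|^{1-2^{-m}}\|\phi(F)\|_2^{2^{-m}}$, and we let $m\to\infty$.

Next let $K(\alpha)=\E[\phi(\Theta F)\phi(R_\alpha F)]$. This function is smooth and
bounded by $\|\phi(F)\|_2^2$. Since $\Theta R_\alpha=R_{-\alpha}\Theta$, invariance
gives $\E[\phi(\Theta R_\alpha F)\phi(R_\beta F)]=K(\alpha+\beta)$. Differentiate
$j$ times in each variable and set $\beta=\alpha$. For $|\alpha|\leq\pi/4$ the
rotated supports remain in $\{t>0\}$, so
\begin{align}
  K^{(2j)}(2\alpha)=|R_\alpha L^jF|^2\geq0\,.
\end{align}
Thus all even derivatives of $K$ are non-negative on $[-1,1]$. Taylor's formula
with remainder of order $2j+2$ yields
$\frac12(K(1)+K(-1))\geq K^{(2j)}(0)/(2j)!$, which is (\ref{boost}).
\end{proof}

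A rotation moves a distant insertion much farther than a nearby one. The bound
(\ref{boost}) does not grow with that distance, so transverse derivatives of the
distant insertion must be small. Let $\cD$ denote the smooth functions with
compact support in the open unit ball.

\begin{lemma}\label{lem:collinear}
Let $h\in\cD$ be radial, and put $f_*=\partial_z^3h$ and $X_i=\phi(T_{4i}f_*)$. For
integers $i_1<i_2<i_3<i_4$,
\begin{align}\label{collinear}
  \big|\E[X_{i_1}X_{i_2}X_{i_3}X_{i_4}]\big|
  \leq\frac{C}{(i_2-i_1)^2\,(i_4-i_3)^2}\,.
\end{align}
\end{lemma}

\begin{proof}
For $f,g\in\cD$ and $w\geq4$, set $F_w(f,g)=T_2f\otimes T_wg$. Both factors are
supported in $\{t>|z|\}$. Say that $g$ has \emph{decay} $m$ if
\begin{align}
  \sup_{w\geq4}\,w^m\,|L^jF_w(f,g)|<\infty
  \qquad\text{for all }f\in\cD\text{ and }j\geq0\,.
\end{align}
Since $\|\phi(F_w(f,g))\|_2\leq\|\phi(f)\|_4\|\phi(g)\|_4$, every $g$ has decay $0$
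by (\ref{boost}). The relation $LT_w=T_w(L+w\partial_z)$ gives
\begin{align}
  w\,F_w(f,\partial_zg)=LF_w(f,g)-F_w\big((L+2\partial_z)f,g\big)-F_w(f,Lg)\,.
\end{align}
Applying $L^j$, we see that if $g$ and $Lg$ have decay $m$, then $\partial_zg$ has
decay $m+1$. In particular every element of $\partial_z\cD$ has decay $1$. This
includes both $\partial_z^2h$ and
$L\partial_z^2h=\partial_z^2Lh+2\partial_z\partial_th$. Hence $f_*$ has decay $2$.

Abbreviate $F_w=F_w(f_*,f_*)$. Translate the four insertions so that the third is
centered at $t=2$. Because $\Theta f_*=f_*$,
\begin{align}
  \E[X_{i_1}X_{i_2}X_{i_3}X_{i_4}]
  =\big(T_{4(i_3-i_2-1)}F_{2+4(i_2-i_1)}\,,\,F_{2+4(i_4-i_3)}\big)\,.
\end{align}
The Cauchy--Schwarz inequality, the first part of Lemma \ref{lem:os} and
$|F_w|\leq Cw^{-2}$ now give (\ref{collinear}).
\end{proof}

Lemma \ref{lem:collinear} says nothing about repeated indices. It is known from the
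theory of $p$-orthogonal and superorthogonal sums \cite{Pisier,GPRY} that distinct
indices suffice to control a moment, and we use that idea next.

\begin{lemma}\label{lem:line}
With $f_*$ as above, there is a constant $C$ such that for all $c\in\cS(\R)$,
\begin{align}\label{line}
  \Big\|\phi\Big(\int ds\,c(s)\,T_sf_*\Big)\Big\|_4\leq C\,\|c\|_{L^2(\R)}\,.
\end{align}
\end{lemma}

\begin{proof}
Let $(\lambda_i)$ be a finitely supported real sequence. Put
$P_m=\sum_i(\lambda_iX_i)^m$, and let $e_4$ be the fourth elementary symmetric
polynomial in the $\lambda_iX_i$. Newton's identity reads
\begin{align}
  P_1^4=24e_4+6P_1^2P_2-8P_1P_3-3P_2^2+6P_4\,.
\end{align}
Using $|P_3|\leq P_2^{3/2}$, $P_4\leq P_2^2$ and Young's inequality, we obtain
$P_1^4\leq48e_4+102P_2^2$. Now
$\|P_2\|_2\leq\|\lambda\|_{\ell^2}^2\|X_0\|_4^2$, while (\ref{collinear}) gives
\begin{align}
  |\E\,e_4|\leq C\Big(\sum_{i<j}\frac{|\lambda_i\lambda_j|}{(j-i)^2}\Big)^2
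  \leq C\|\lambda\|_{\ell^2}^4\,.
\end{align}
Therefore $\|\sum_i\lambda_iX_i\|_4\leq C\|\lambda\|_{\ell^2}$, and this extends to
rapidly decreasing sequences. By Minkowski's inequality and translation
invariance, the left side of (\ref{line}) is at most
\begin{align}
  \int_0^4ds\,\Big\|\sum_{i\in\Z}c(s+4i)X_i\Big\|_4
  \leq C\int_0^4ds\,\Big(\sum_{i\in\Z}c(s+4i)^2\Big)^{1/2}
  \leq2C\|c\|_{L^2}\,,
\end{align}
as claimed.
\end{proof}

\subsection{Momentum-Space Sectors}

A test function stretched along a line is narrow in momentum space, so Lemma
\ref{lem:line} can be read as a bound on thin angular sectors. Let $\cS_0$ be the
space of $f\in\cS$ whose Fourier transform has compact support in
\begin{align}
  U=\{p\in\R^d:(p_t,p_z)\neq(0,0)\}\,.
\end{align}
Rotation invariance implies that the complement of $U\cup\{0\}$ is $\nu$-null. For
$p\in U$, define the angle $\vartheta(p)\in\R/\pi\Z$ by $\tan\vartheta=p_t/p_z$. It
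is constant along lines through the origin.

Fix a smooth $\eta\geq0$, supported in $(-1,1)$, with $\sum_{k\in\Z}\eta(s-k)^2=1$.
For $n\geq4$ and $k\in\Z/n\Z$, set
\begin{align}
  \eta_{n,k}(\vartheta)=\sum_{m\in\Z}\eta\Big(\frac{n\vartheta}{\pi}-k-mn\Big)\,.
\end{align}
Then $\sum_k\eta_{n,k}^2=1$. At any angle at most two of these functions are
non-zero, and their labels are adjacent. For $f\in\cS_0$ define $f_{n,k}\in\cS_0$ by
\begin{align}
  \widehat{f_{n,k}}(p)=\eta_{n,k}(\vartheta(p))\,\widehat f(p)\,.
\end{align}
This operation commutes with translations. Let $\mathbf e_k$ be a unit vector in
the $(t,z)$ plane orthogonal to the direction $\vartheta=\pi k/n$.

\begin{theorem}[Sector estimate]\label{thm:sector}
Let $\phi$ be admissible and $f\in\cS_0$. There is a constant $C$ such that, for all
$n\geq4$, all $k$ and all $s\in\R$,
\begin{align}
  \|\phi(f_{n,k})\|_4&\leq C\,n^{-1/2}\,,\label{sector}\\
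  \|\phi(\tau_{s\mathbf e_k}f_{n,k})-\phi(f_{n,k})\|_4&\leq C\,|s|\,n^{-3/2}\,.
  \label{slide}
\end{align}
\end{theorem}

The rate in (\ref{sector}) is that of a Gaussian field. It cannot be improved when
$\E\,\phi(f)^2>0$, since $\sum_k\E\,\phi(f_{n,k})^2=\E\,\phi(f)^2$ by
(\ref{spectral}).

\begin{proof}
Choose $\zeta\in\cS_0$, invariant under the rotations $R_\alpha$, with
$\widehat\zeta=1$ on the support of $\widehat f$. Then $f_{n,k}=f*\zeta_{n,k}$, and
$\zeta_{n,k}$ is the image of $\zeta_{n,0}$ under a rotation taking the $t$ axis to
$\R\mathbf e_k$. By (\ref{convolution}) and (A2), it suffices to prove both bounds
for $\zeta_{n,0}$, with the translation $T_s$.

There are $r_0,r_1>0$, independent of $n$, such that
\begin{align}\label{support}
  |p|\leq r_1\,,\qquad|p_z|\geq r_0\,,\qquad|p_t|\leq\pi r_1/n
\end{align}
on the support of $\widehat{\zeta_{n,0}}$. Take a radial bump function $h\in\cD$, so
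narrow that $\widehat h>0$ for $|p|\leq r_1$, and let $f_*=\partial_z^3h$. Then
$\widehat{f_*}$ is bounded away from zero on (\ref{support}). Take a real even
$c\in\cS(\R)$ with $\widehat c=1$ on $[-\pi r_1,\pi r_1]$, and define
\begin{align}
  c_n(s)=\frac1n\,c\Big(\frac sn\Big)\,,\qquad
  g_n=\int ds\,c_n(s)\,T_sf_*\,,\qquad
  \widehat{\kappa_n}=\widehat{\zeta_{n,0}}\big/\widehat{f_*}\,.
\end{align}
Since $\widehat{g_n}(p)=\widehat c(np_t)\widehat{f_*}(p)$, we have
$\zeta_{n,0}=\kappa_n*g_n$.

The norms $\|\kappa_n\|_{L^1}$ are bounded. To see this, substitute $p_t=q/n$, which
does not change the $L^1$ norm of the inverse Fourier transform. The angular factor
becomes $\eta\big(\frac n\pi\arctan\frac{q}{np_z}\big)$. As a function of
$(q,p_z,p')$, therefore, $\widehat{\kappa_n}$ is supported in a fixed compact set,
and each of its derivatives is bounded uniformly in $n$.

By (\ref{convolution}) and Lemma \ref{lem:line},
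\begin{align}
  \|\phi(\zeta_{n,0})\|_4&\leq C\|c_n\|_{L^2}\leq Cn^{-1/2}\,,\nonumber\\
  \|\phi(T_s\zeta_{n,0}-\zeta_{n,0})\|_4&\leq C\|c_n(\cdot-s)-c_n\|_{L^2}
  \leq C|s|\,n^{-3/2}\,,
\end{align}
which completes the proof.
\end{proof}

For any tempered distribution $\psi$ and $f\in\cS_0$, define
\begin{align}
  Y_n(\psi,f)=\sum_k|\psi(f_{n,k})|\,,\qquad Q_n(\psi,f)=\sum_k\psi(f_{n,k})^2\,.
\end{align}
The second quantity becomes insensitive to translations as $n$ grows. The reason is
that a relative displacement of two non-parallel lines can be undone by sliding each
along itself, an observation used by Davidson \cite{Davidson} for random line
processes.

\begin{corollary}\label{cor:translation}
For $f\in\cS_0$ and $y$ in the $(t,z)$ plane,
$\|Q_n(\phi,f)-Q_n(\phi,\tau_yf)\|_2\to0$ as $n\to\infty$.
\end{corollary}

\begin{proof}
By translation invariance the squared norm equals $2\sum_{k,l}\Delta_{kl}$, where
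\begin{align}
  \Delta_{kl}=\E\big[\phi(f_{n,k})^2\phi(f_{n,l})^2\big]
  -\E\big[\phi(f_{n,k})^2\phi(\tau_yf_{n,l})^2\big]\,.
\end{align}
By (\ref{sector}), $|\Delta_{kk}|\leq Cn^{-2}$. If $k$ and $l$ are at distance
$m\geq1$ in $\Z/n\Z$, write $y=s\mathbf e_k+s'\mathbf e_l$, with
$|s|,|s'|\leq|y|/\sin(\pi m/n)\leq n|y|/m$. The second expectation then equals
\begin{align}
  \E\big[\phi(\tau_{-s\mathbf e_k}f_{n,k})^2\,\phi(\tau_{s'\mathbf e_l}f_{n,l})^2\big]\,.
\end{align}
H\"older's inequality with (\ref{sector}) and (\ref{slide}) gives
$|\Delta_{kl}|\leq C(|s|+|s'|)n^{-3}\leq C/(mn^2)$. The sum over $k,l$ is therefore
$O(n^{-1}\log n)$.
\end{proof}

\section{Neural Network Quantum Field Theory at Infinite
\texorpdfstring{$N$}{N}}\label{sec:networks}

By a \emph{neuron} we mean a distribution $u(x)=v(\omega\cdot x)$, where $\omega$ is
a unit vector and $v\in\cS'(\R)$ is real. Explicitly, $u(f)=v(f_\omega)$, where
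$f_\omega(s)$ is the integral of $f$ over the hyperplane $\omega\cdot x=s$. Each term
of (\ref{network}) with a tempered activation is a neuron, and so is a constant
output bias. The profile $v$ may be singular and may itself be random.

A tempered distribution $\psi$ is a \emph{single-layer network} if there are a measure
space $(\Xi,\mu)$ and neurons $u_\xi$ such that
\begin{align}\label{infinite}
  \psi(f)=\int_\Xi u_\xi(f)\,\mu(d\xi)\,,\qquad
  \int_\Xi|u_\xi(f)|\,\mu(d\xi)<\infty\,,\qquad\text{for all }f\in\cS\,.
\end{align}
Counting measure gives (\ref{network}) with $N\leq\infty$. In that case the second
condition says exactly that the series converges in every order. When $\psi$ is
random, all of these data may depend on the draw, and we assume nothing about their
moments.

The next lemma refines the fact, used in \cite{FM}, that the momenta of a neuron lie
on a line.

\begin{lemma}\label{lem:ridge}
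For every neuron $u$ there is an angle $\vartheta_u$ such that
\begin{align}\label{ridge}
  u(f_{n,k})=\eta_{n,k}(\vartheta_u)\,u(f)\qquad\text{for all }f\in\cS_0
  \text{ and all }n,k\,.
\end{align}
Consequently a single-layer network obeys, for all $n$,
\begin{align}\label{variation}
  Y_n(\psi,f)\leq\sqrt2\int_\Xi|u_\xi(f)|\,\mu(d\xi)\,.
\end{align}
\end{lemma}

\begin{proof}
The Fourier transform of $f_\omega$ is $r\mapsto\widehat f(r\omega)$. If $\omega\in U$,
then $\vartheta(r\omega)=\vartheta(\omega)$ for $r\neq0$, and (\ref{ridge}) holds with
$\vartheta_u=\vartheta(\omega)$. If $\omega\notin U$, both sides vanish for any angle.
Finally, $\sum_k\eta_{n,k}\leq\sqrt2$.
\end{proof}

\subsection{Convergent Networks}

We now have two competing estimates. For a network, the absolute values of the $n$
sector amplitudes have a bounded sum. For an admissible field, all of the amplitudes
become small while the sum of their squares has fixed mean.

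Fix a countable family $\mathcal F\subset\cS_0$ whose Fourier transforms have no common
zero in $U$. Recall that random variables $Z_n$ are \emph{tight} if
$\sup_n\mathbb P(|Z_n|>K)\to0$ as $K\to\infty$.

\begin{lemma}\label{lem:tight}
Let $\phi$ be admissible, and let $A$ be an event such that
$g\mapsto\E[\mathbf 1_A\phi(g)^2]$ is translation invariant. If the sequence
$\mathbf 1_AY_n(\phi,f)$ is tight for each $f\in\mathcal F$, then almost every draw in
$A$ is a constant function.
\end{lemma}

\begin{proof}
The form $\E[\mathbf 1_A\phi(g)^2]$ has a spectral measure $\nu_A$ as in
(\ref{spectral}). The same holds for the complement of $A$, so $\nu_A\leq\nu$. Fix
$f\in\mathcal F$ and drop the arguments of $Y_n$ and $Q_n$. Since
$\sum_k\eta_{n,k}^2=1$,
\begin{align}\label{meanQ}
  \E[\mathbf 1_AQ_n]=\int|\widehat f|^2\,d\nu_A\qquad\text{for every }n\,.
\end{align}
Let $M_n=\max_k|\phi(f_{n,k})|$. Theorem \ref{thm:sector} gives
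\begin{align}
  \E M_n^4\leq\sum_k\|\phi(f_{n,k})\|_4^4\leq\frac Cn\,,\qquad
  \|Q_n\|_2\leq\sum_k\|\phi(f_{n,k})\|_4^2\leq C\,.
\end{align}
As $Q_n\leq M_nY_n$, the first bound and tightness show that $\mathbf 1_AQ_n\to0$ in
probability. The second gives uniform integrability, so (\ref{meanQ}) vanishes.

This holds for all $f\in\mathcal F$, and hence $\nu_A(U)=0$. Because $\nu_A\leq\nu$,
the measure $\nu_A$ is concentrated at the origin. Thus $\phi(\partial_jg)=0$ almost
surely on $A$, for each coordinate $j$ and all $g$ in a countable dense subset of
$\cS$. A distribution with vanishing gradient is constant.
\end{proof}

\begin{theorem}[Infinite-width obstruction]\label{thm:networks}
Let $d\geq2$ and let $\phi$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item If almost every draw of $\phi$ is a single-layer network, then almost every draw
is constant. In particular, no ensemble of such networks reproduces the correlators
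up to four points of a non-constant OS theory.
\item If the law of $\phi$ is translation invariant, then almost every draw either is
constant or has no representation (\ref{infinite}).
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the measurable event
\begin{align}
  A=\Big\{\sup_nY_n(\phi,\tau_yf)<\infty\ \text{ for all }f\in\mathcal F
  \text{ and }y\in\mathbb Q^d\Big\}\,.
\end{align}
By (\ref{variation}), it contains every draw which is a single-layer network. The
sequences $\mathbf 1_AY_n(\phi,f)$ are bounded draw by draw, and so are tight.

In case (a) we have $\mathbb P(A)=1$, so $\E[\mathbf 1_A\phi(g)^2]$ is translation
invariant by (A2). In case (b), the event $A$ is invariant under rational translations.
The same is then true of $\E[\mathbf 1_A\phi(g)^2]$, and continuity extends this to all
translations. Lemma \ref{lem:tight} applies in both cases.
\end{proof}

For a non-constant theory which is ergodic under translations, the constant draws have
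probability zero. Part (b) then says that a typical field configuration is not a
single-layer network of any width.

An ultraviolet cutoff does not remove the obstruction. The contradiction uses only the
second and fourth moments of the variables $\phi(f_{n,k})$, for one $f\in\cS_0$ with
$\E\,\phi(f)^2>0$. For a non-trivial K\"all\'en--Lehmann covariance, $\widehat f$ may be
supported in an arbitrarily small ball about the origin. A network therefore cannot
match these moments exactly even below a momentum cutoff.

\subsection{Limits of Ensembles}

We turn to the customary meaning of infinite width. Let
\begin{align}\label{array}
  \phi_N=\sum_{i=1}^Nu_{N,i}
\end{align}
be sums of random neurons, whose joint law may depend on $N$ in any way. We write
$\phi_N\Rightarrow\phi$ if $\phi_N(f)$ converges in distribution to $\phi(f)$ for every
$f\in\cS$. By linearity, this implies joint convergence for finitely many test
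functions. The fields $\phi_N$ need not have any symmetry, positivity or finite moments.

We say that $\phi$ \emph{clusters} if, for $m=1,2$ and all $f\in\cS$,
\begin{align}\label{cluster}
  \operatorname{Cov}\big(\phi(f)^m,\phi(\tau_yf)^m\big)\longrightarrow0
  \qquad\text{as }|y|\to\infty\,.
\end{align}
Given (A1), this follows from the mixing form of the cluster axiom used in \cite{FM}.
The neurons in (\ref{array}) are \emph{sign-symmetric} if their joint law is unchanged
when any one of them is multiplied by $-1$. For (\ref{network}), this holds whenever the
parameter density is even in each $w_i$ separately.

\begin{theorem}[Triviality of limits]\label{thm:limits}
Let $d\geq2$, and suppose that $\phi_N\Rightarrow\phi$ with $\phi$ admissible.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_i|u_{N,i}(f)|$ is tight for every $f\in\cS$, then $\phi$ is almost surely
constant.
\item If $\phi$ clusters and the neurons are sign-symmetric for each $N$, then $\phi$ is
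Gaussian.
\item If $\phi$ clusters and the neurons are independent for each $N$, then $\phi$ is
Gaussian.
\end{enumerate}
\end{theorem}

Part (a) includes mean-field scaling, where $\E|u_{N,i}(f)|\leq C_f/N$, with arbitrary
dependence between neurons. In part (c) the neurons need not be identically distributed
or individually small.

\begin{proof}
(a) For fixed $n$, the variable $Y_n(\phi_N,f)$ converges in distribution to
$Y_n(\phi,f)$. By (\ref{variation}),
\begin{align}
  \mathbb P\big(Y_n(\phi,f)>K\big)\leq
  \sup_N\mathbb P\Big(\sqrt2\sum_i|u_{N,i}(f)|>K\Big)\,.
\end{align}
Thus $Y_n(\phi,f)$ is tight, and we apply Lemma \ref{lem:tight} with $A$ the whole
probability space.

\smallskip
For (b) and (c), it suffices to show that $\phi(f)$ is normal, possibly degenerate, for
$f\in\cS_0$. Indeed, averaging (\ref{cluster}) with $m=1$ over large balls shows that the
spectral measure of $\phi-\E\phi$ has no atom at the origin. It is therefore concentrated
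on $U$. For any $g\in\cS$, multiplying $\widehat g$ by even cutoffs which exhaust $U$
exhibits $\phi(g)-\E\phi(g)$ as a mean-square limit of centered normal variables. All
linear combinations of smeared fields are then normal.

\smallskip
(b) Fix $f\in\cS_0$. By sign symmetry we may write $\phi_N=\sum_i\varepsilon_iu_i$, where
$u_i=u_{N,i}$ and the $\varepsilon_i$ are independent uniform signs, independent of the
$u_i$. Define
\begin{align}
  V_N(g)=\sum_iu_i(g)^2\,,\qquad D_{N,n}=\sum_kV_N(f_{n,k})^2\,.
\end{align}

We first show that no single neuron matters. Given the $u_i$, the variable $\phi_N(g)$
has second moment $V_N(g)$ and fourth moment at most $3V_N(g)^2$. By the Paley--Zygmund
inequality, $\phi_N(g)^2\geq V_N(g)/2$ with conditional probability at least $1/12$.
Hence
\begin{align}
  \E\,\Psi(V_N(g))\leq12\,\E\,\Psi\big(2\phi_N(g)^2\big)
\end{align}
for every non-decreasing $\Psi\geq0$. In particular $V_N(g)$ is tight. Taking
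$\Psi(v)=\min(v^2,1)$ and using Theorem \ref{thm:sector}, we find
\begin{align}\label{smallD}
  \limsup_{N\to\infty}\E\min(D_{N,n},1)\leq48\sum_k\E\,\phi(f_{n,k})^4\leq\frac Cn\,.
\end{align}
Since $\sum_k\eta_{n,k}^4\geq\frac12$, equation (\ref{ridge}) gives
$\sum_iu_i(f)^4\leq2D_{N,n}$. As $n$ is arbitrary,
\begin{align}\label{lyapunov}
  \sum_iu_i(f)^4\longrightarrow0\qquad\text{in probability}\,.
\end{align}

Next we show that the conditional variance can be read off from the field. We have
\begin{align}
  Q_n(\phi_N,f)=\sum_{i,j}\varepsilon_i\varepsilon_jB_{ij}\,,\qquad
  B_{ij}=\sum_ku_i(f_{n,k})\,u_j(f_{n,k})\,.
\end{align}
By (\ref{ridge}), its conditional mean is $\sum_iB_{ii}=V_N(f)$. Its conditional variance
is at most
\begin{align}
  2\sum_{i,j}B_{ij}^2=2\sum_{k,l}\Big(\sum_iu_i(f_{n,k})\,u_i(f_{n,l})\Big)^2
  \leq6D_{N,n}\,.
\end{align}
Here we used the Cauchy--Schwarz inequality, and the fact that the inner sum vanishes
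unless $k$ and $l$ are equal or adjacent. Chebyshev's inequality and (\ref{smallD}) give
\begin{align}\label{readoff}
  \lim_{n\to\infty}\limsup_{N\to\infty}
  \mathbb P\big(|Q_n(\phi_N,f)-V_N(f)|>\delta\big)=0\qquad\text{for all }\delta>0\,.
\end{align}
Let $g=\tau_yf$ with $y$ in the $(t,z)$ plane. Then (\ref{lyapunov}) and (\ref{readoff})
also hold for $g$. The difference $Q_n(\phi_N,f)-Q_n(\phi_N,g)$ converges in distribution
to $Q_n(\phi,f)-Q_n(\phi,g)$ as $N\to\infty$, and the latter tends to zero as $n\to\infty$
by Corollary \ref{cor:translation}. Therefore
\begin{align}\label{samevariance}
  V_N(f)-V_N(g)\longrightarrow0\qquad\text{in probability}\,.
\end{align}

Finally we use clustering. Choose a subsequence along which $V_N(f)$ converges in
distribution to some $V$. For each $y$, choose a further subsequence along which
$\big(V_N(f),\sum_iu_i(f)u_i(g)\big)$ converges in distribution to a pair $(V,\Gamma)$.
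The law of $V$ does not depend on $y$. Averaging over the signs gives
\begin{align}
  \E\,e^{i\phi_N(af+bg)}=\E\prod_j\cos u_j(af+bg)\,,\qquad a,b\in\R\,.
\end{align}
Use $|\cos s-e^{-s^2/2}|\leq s^4$, together with (\ref{lyapunov}), (\ref{samevariance})
and bounded convergence. The result is
\begin{align}
  \E\,e^{i(a\phi(f)+b\phi(g))}=\E\,e^{-\frac12(a^2V+2ab\Gamma+b^2V)}\,.
\end{align}
So $(\phi(f),\phi(g))$ is a mixture of centered Gaussian pairs, and
\begin{align}
  \E\,\phi(f)^2=\E V\,,\qquad
  \E\big[\phi(f)^2\phi(\tau_yf)^2\big]=\E\big[V^2+2\Gamma^2\big]\geq\E V^2\,.
\end{align}
Letting $|y|\to\infty$ and using (\ref{cluster}), we obtain $(\E V)^2\geq\E V^2$. Thus $V$
is deterministic and $\phi(f)$ is normal.

\smallskip
(c) Let $(u_i')$ be an independent copy of $(u_i)$, and put $\xi_i=u_i-u_i'$. The $\xi_i$
are independent and symmetric, and $\sum_i\xi_i\Rightarrow\phi-\phi'$, where $\phi'$ is an
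independent copy of $\phi$. The derivation of (\ref{smallD}) used only sign symmetry and
(\ref{sector}). It therefore holds with $\xi_i$ in place of $u_i$, and a different
constant.

By (\ref{ridge}), the vector $(\xi_i(f_{n,k}))_k$ equals $u_i(f)\mathbf v-u_i'(f)\mathbf v'$.
Here $\mathbf v$ and $\mathbf v'$ are unit vectors with non-negative entries, each having at
most two non-zero entries. This vector thus has squared length at least $\xi_i(f)^2/2$, and
at most four non-zero entries. It follows that
$\xi_i(f)^4\leq16\sum_k\xi_i(f_{n,k})^4$, and as before $\max_i|\xi_i(f)|\to0$ in
probability.

We now apply two classical theorems. If sums of independent variables converge in
distribution while their largest absolute term tends to zero in probability, then the limit
is normal \cite[\S26]{GK}. Hence $\phi(f)-\phi'(f)$ is normal. If a sum of two independent
variables is normal, then so is each of them \cite{Cramer}. Hence $\phi(f)$ is normal.
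\end{proof}

A Gaussian OS theory is a generalized free field. An interacting theory with even
parameter statistics of this kind is therefore impossible, however strongly the remaining
parameters are coupled. The reweighting by $\exp(-\lambda\int\phi^4)$ used in
\cite{Demirtas} is consistent with this, because it correlates the signs of the $w_i$.

\subsection{Clustering Examples}

The finite-width proof in \cite{FM} uses RP only through the two-point function, and
obtains its contradiction from clustering. At $N=\infty$ those two properties become
compatible. The following construction places neurons on Poisson hyperplanes. It is a
multiscale variant of Matheron's turning bands \cite{Matheron}; Poisson ensembles of ReLU
neurons were studied in \cite{Parhi}.

\begin{proposition}\label{prop:poisson}
Let $d\geq2$ and $G(r)=\int\rho(dm^2)\,(r^2+m^2)^{-1}$, where $\rho\geq0$ is non-zero and
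$G(|p|)$ is locally integrable on $\R^d$. There is a network (\ref{network}) with
$N=\infty$, Schwartz activations and $w_i=\pm1$, which almost surely converges in the sense
of (\ref{infinite}) and has the following properties. Its law is Euclidean invariant and
mixing, all its smeared moments are finite, its odd moments vanish, and
\begin{align}\label{target}
  \E\,\phi(f)^2=\int\frac{d^dp}{(2\pi)^d}\,G(|p|)\,|\widehat f(p)|^2\,.
\end{align}
\end{proposition}

\begin{proof}
Choose a smooth even $\chi\geq0$, supported in $\frac12\leq|q|\leq2$, with
$\sum_{j\in\Z}\chi(2^{-j}q)^2=1$ for $q\neq0$. For $j\in\Z$ define
\begin{align}
  \gamma_j=2^{jd}G(2^j)\,,\qquad
  \widehat{\sigma_j}(q)=\chi(q)\left(\frac{\pi\,|q|^{d-1}\,G(2^j|q|)}{(2\pi)^d\,G(2^j)}
  \right)^{1/2}\,.
\end{align}
The form of $G$ implies $G(r)/4\leq G(2r)\leq G(r)$ and $|r^lG^{(l)}(r)|\leq C_lG(r)$. Hence
the $\sigma_j$ form a bounded subset of $\cS(\R)$. Let $\phi$ be the sum of the neurons
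\begin{align}
  u(x)=\varepsilon\,\sigma_j(2^j\omega\cdot x+b)
\end{align}
over a Poisson process of points $(j,\varepsilon,\omega,b)$. Its intensity $\Lambda$ is
$\frac12\gamma_j\,d\omega\,db$ for each $j\in\Z$ and $\varepsilon=\pm1$, where $d\omega$ is
surface measure on the unit sphere. This intensity is invariant under Euclidean motions and
under $u\mapsto-u$.

Put $\|f\|=\|f\|_{L^1}+\|\Delta^df\|_{L^1}$. Then
\begin{align}\label{poissonbound}
  \sup_b|u(f)|+\int db\,|u(f)|\leq C\min(1,2^{-2jd})\,\|f\|\,.
\end{align}
For $j\leq0$ this is immediate. For $j>0$, write $\sigma_j$ as the $2d$-th derivative of a
member of another bounded family in $\cS(\R)$, and integrate by parts. Local integrability
gives $\sum_{j\leq0}\gamma_j<\infty$, while $\gamma_j\leq2^{jd}G(1)$ for $j>0$. Thus
$\int|u(f)|^l\,d\Lambda\leq C_l\|f\|^l$ for every integer $l\geq1$. By Campbell's formula,
$\E\sum_i|u_i(f)|\leq C\|f\|$ and all moments are finite.

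To treat all test functions at once, let $(H_k)_{k\geq1}$ be the Hermite basis, ordered by
degree. The norms $\|H_k\|$ grow polynomially, so $\sum_kk^{-s}\sum_i|u_i(H_k)|$ is almost
surely finite for some $s$. Schwartz functions have rapidly decreasing Hermite coefficients.
On this event the series therefore defines a tempered distribution obeying (\ref{infinite}).

Plancherel's theorem in $b$ and the substitution $r=2^jq$ give
\begin{align}
  \gamma_j\int db\,u(f)^2=\frac{1}{2(2\pi)^d}\int_\R dr\,\chi(2^{-j}r)^2\,|r|^{d-1}
  G(|r|)\,|\widehat f(r\omega)|^2\,.
\end{align}
Summing over $j$ and integrating over $\omega$ proves (\ref{target}).

It remains to prove mixing. The characteristic functional is
$Z(f)=\exp\int(\cos u(f)-1)\,d\Lambda$. Since $|\cos(s+s')-\cos s-\cos s'+1|\leq|ss'|$,
\begin{align}
  \left|\log\frac{Z(f+\tau_yg)}{Z(f)Z(g)}\right|\leq\int|u(f)\,u(\tau_yg)|\,d\Lambda\,.
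\end{align}
Translating $g$ shifts $b$ by $2^j\omega\cdot y$. For fixed $j$ and $\omega$, the integral
over $b$ therefore tends to zero as $|\omega\cdot y|\to\infty$. As $|y|\to\infty$, we have
$|\omega\cdot y|\to\infty$ in measure on the sphere. Dominated convergence, using
(\ref{poissonbound}), gives $Z(f+\tau_yg)\to Z(f)Z(g)$. The exponentials $e^{i\phi(f)}$ span
a dense subspace of the square-integrable observables, so the law is mixing.
\end{proof}

This network agrees up to three points with any theory that has the covariance
(\ref{target}) and the symmetry $\phi\mapsto-\phi$. By Theorem \ref{thm:networks}, its
four-point function violates RP. The order four in that theorem is therefore optimal.

\subsection{Ordered Sums, Depth and Quantum Mechanics}

Three further hypotheses of Theorem \ref{thm:networks} are absolute convergence, a single
hidden layer, and $d\geq2$. None of them can be dropped. For the first two this is a standard
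density argument.

\begin{proposition}\label{prop:escape}
Every random tempered distribution can be written, with parameters depending measurably on
the draw, in each of the following forms:
\begin{enumerate}[label=(\alph*)]
\item a series $\sum_iw_i\cos(a_i\cdot x+b_i)$ which converges, in the given order, against
every test function;
\item a series $\sum_iw_i\sin P_i(x)$ which converges absolutely against every test function,
where each $P_i$ is a finite single-layer cosine network.
\end{enumerate}
\end{proposition}

\begin{proof}
The space $\cS'$ is the union of the Hilbert spaces $\mathcal H_s$ with norms
$\|\psi\|_{(s)}^2=\sum_kk^{-2s}\psi(H_k)^2$. Fix $s_0$ so large that the dual of
$\mathcal H_{s_0}$ embeds in $L^1$. Given a draw $\psi$, take the least integer $s\geq s_0$
with $\psi\in\mathcal H_s$. Finite cosine networks $P$ with rational parameters are dense in
$\mathcal H_s$, since an integrable function annihilating all of them has zero Fourier
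transform. The functions $m\sin(P/m)$ with $m\in\mathbb N$ are dense as well, because they
tend uniformly to $P$.

Enumerate either countable family. Inductively let $\psi_l$ be its first member with
$\|\psi-\psi_1-\cdots-\psi_l\|_{(s)}<2^{-l}$. Then $\sum_l\|\psi_l\|_{(s)}<\infty$, and the
second family gives (b). With the first family, replace $\psi_l$ by $m_l$ consecutive copies
of $\psi_l/m_l$. Here $m_l$ is the least positive integer for which the norms of the neurons
in one copy add up to at most $2^{-l}$. Partial sums within the $l$-th block then have norm at
most $\|\psi_l\|_{(s)}+2^{-l}$, which proves (a).
\end{proof}

Every OS theory given by a measure is thus an exact cosine series. By Theorem
\ref{thm:networks}, the series for a typical non-constant draw converges only conditionally.
For some test function, relabeling the neurons can change the output to any real number.

In quantum mechanics there is no such obstruction. Take Poisson points $(s_i,\ell_i)$ with
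intensity $ds\,e^{-\ell}d\ell$ on $\R\times(0,\infty)$, and independent uniform signs
$\varepsilon_i$. Set
\begin{align}
  x(t)=\sum_i\varepsilon_i\,\mathbf 1_{[0,1)}\Big(\frac{t-s_i}{\ell_i}\Big)\,.
\end{align}
The mean number of active neurons at each time is one, so the sum converges in the sense of
(\ref{infinite}). The numbers of active neurons of each sign are independent stationary
$M/M/\infty$ queues. These form a reversible, mixing Markov process, and so $x(t)$ is
invariant, reflection positive and clustering. It is also non-constant and integer valued,
hence not Gaussian, although its neurons are sign-symmetric. Theorem \ref{thm:networks} and
parts (a) and (b) of Theorem \ref{thm:limits} all fail for $d=1$, where the rotations of
Lemma \ref{lem:os} are unavailable.

\section{Conclusion}\label{sec:conclusion}

The obstruction found in \cite{FM} persists at every width. An absolutely convergent
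single-layer network has bounded variation in the direction of momentum, while reflection
positivity spreads fluctuations over directions as a Gaussian field does. The conflict is
visible at four points and does not involve clustering. The same estimate shows that a limit
of single-layer ensembles can be an interacting QFT only if the neurons are dependent and
their law is sensitive to individual signs.

These are infinite-volume statements. On a torus every distribution has a Fourier series which
converges absolutely against test functions, so our results do not conflict with finite-volume
constructions such as \cite{Frank}. They suggest asking how fast the total weight of the
neurons must grow with the volume. We have also not treated series which converge only against
compactly supported test functions.

A second question concerns depth. Proposition \ref{prop:escape} shows that two hidden layers
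suffice for exact representations, but the parameters there encode the entire draw. We do not
know whether a conventional deep network with sign-symmetric output weights can converge to an
interacting OS theory. Its last-layer neurons are no longer confined to lines in momentum
space, so Lemma \ref{lem:ridge} would need a replacement.

\end{document}
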